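# What Learning Inducing Points Can Save: Dimension-Free Bounds for Radial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel meta-learning and sparse Gaussian processes spend data and computation on learning inducing points. We ask how many points this can save over random placement, for a fixed kernel and a prescribed population Nyström trace error. We treat all scale mixtures of Gaussian kernels, including RBF, Matérn and rational quadratic kernels. For uniform inputs on a cube, we prove a non-asymptotic lower bound that holds for every placement. In the limit of a large cube, volume sampling matches it within a factor of 20 in the number of points, for every such kernel, dimension and target error. If the dimension $d$ then grows at fixed error, independent uniform points become optimal, with ratio tending to one. In this regime every placement needs at least order $\sqrt d$ times as many basis functions as the best general subspace. For Matérn kernels of smoothness $\nu$, we also treat every Riemann integrable input density of compact support, in the limit of small error. There learning saves at most a factor of 5, and the best inducing points need $\Theta(1+d/\nu)$ times as many basis functions as the best subspace.

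## 1 Introduction

Anonymous (2027) builds a function space shared across tasks from $p$ learned inducing points. That work measures the quality of the space by the trace error $R(Z)$, which also appears in the variational objective of Titsias (2009). Its Lemma 9 and the classical eigenvalue bound give

$$\sum_{j>p}\lambda_j\;\le\;\inf_{|Z|=p}R(Z)\;\le\;2\sum_{j>\lceil p/2\rceil}\lambda_j .$$

The left side is the error of the best general subspace. The right side comes from a *random* choice of points, namely volume sampling. The value of learning therefore depends on where the optimum lies between the two.

The two sides have the same polynomial rate, but they can describe very different budgets. For a Matérn kernel the error decays as $p^{-2\nu/d}$, so a factor of two in error is a factor of $2^{d/(2\nu)}$ in points. Even a sharp analysis of volume sampling leaves a gap of order $d/\nu$. One might hope that optimizing the points closes this gap. We show that it does not.

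We make three contributions.

1. We prove a lower bound for every placement, every Gaussian scale mixture and every dimension, with uniform inputs on a cube (Theorem 1).
2. We show that, on large cubes, volume sampling attains this bound within a universal factor. As the dimension then grows at fixed error, independent uniform points attain it with ratio one (Theorem 2 and Corollary 3).
3. For Matérn kernels and small errors, we determine the cost of using inducing points instead of a general subspace, up to universal constants (Theorem 4). For uniform inputs, we also bound this cost for the worst task in the RKHS ball (Theorem 5).

## 2 Related work

**Sparse Gaussian processes.** Burt et al. (2019) bound the variational error through eigenvalue tails and determinantal sampling. The preprint arXiv:2612.24419 shows that point designs and unrestricted spans need budgets of the same order for several fixed kernels. The eigenvalue lower bound goes back to Micchelli & Wahba (1981). It applies to all subspaces, so it cannot detect a cost specific to points.

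**Random placement.** Guruswami & Sinop (2012) show that about $r/\delta$ volume-sampled columns achieve $1+\delta$ times the best rank-$r$ error, and that specially constructed matrices require this many. Belhadji et al. (2020) treat continuous domains, and Dereziński et al. (2020) exploit spectral decay. The two formulas in our Theorem 2 appear as learning-curve approximations in Sollich & Halees (2002). Our upper bounds adapt these ideas and the repeated residual correction of Wasilkowski & Woźniakowski (2007). Our main contribution is the converse, which holds for each radial kernel and allows free placement.

**Lower bounds for function values.** Künsch et al. (2005) compute interpolation errors of lattices by aliasing. Krieg & Vybíral (2023) treat arbitrary points on the torus using convolution squares and a variant of the Schur product theorem. Their Theorem 4 sums over even frequencies, which loses a factor $2^{-d-2\nu}$ for a Matérn spectrum. Our Lemma 7 extends the convolution-square idea from the zero frequency to every sphere of frequencies, with no loss in the dimension.

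## 3 Method

### 3.1 Budgets for a shared space

Fix the feature extractor and the kernel $k$. Let $X\in\mathbb R^d$ be a latent input from a random task, with marginal density $\rho$. For a finite set $Z\subset\mathbb R^d$, let $P_Z$ be the RKHS projection onto $\operatorname{span}\{k(z,\cdot):z\in Z\}$. Define

$$g_Z(x)=\|(I-P_Z)k(x,\cdot)\|_{\mathcal H_k}^2=k(x,x)-k(x,Z)K_{ZZ}^{-1}k(Z,x),\qquad R(Z)=\mathbb E\,g_Z(X).$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[k(X,\cdot)\otimes k(X,\cdot)]$. For a target $\epsilon\in(0,1)$, each budget below is the least $p$ that satisfies its condition.

| Budget | Condition |
|---|---|
| $p_{\rm eig}$ | $\sum_{j>p}\lambda_j\le\epsilon$ |
| $p_{\rm opt}$ | some $Z\subset\mathbb R^d$ with $p$ points has $R(Z)\le\epsilon$ |
| $p_{\rm vol}$ | $\mathbb E R(Z)\le\epsilon$ when $(z_1,\dots,z_p)$ has density proportional to $\det K_{ZZ}\prod_i\rho(z_i)$ |
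| $p_{\rm iid}$ | $\mathbb E R(Z)\le\epsilon$ when the $z_i$ are independent draws from $\rho$ |

We have $p_{\rm eig}\le p_{\rm opt}\le\min\{p_{\rm vol},p_{\rm iid}\}$. A lower bound on $p_{\rm opt}$ applies to every procedure for learning $Z$, from any number of tasks.

### 3.2 Radial kernels and spectral quantities

Let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$. We call $k$ *radial* if, for a probability measure $\mu$ on $(0,\infty)$,

$$k(x,y)=\int e^{2\pi i\omega\cdot(x-y)}s(\omega)\,d\omega,\qquad s=\int\gamma_t\,\mu(dt).$$

By Schoenberg (1938), this covers every continuous function of distance that equals one at zero, vanishes at infinity, and is positive definite in all dimensions.

We write radial functions of $\omega$ in terms of the volume $v$ of the ball of radius $|\omega|$. Thus $s(v)$ is continuous and strictly decreasing on $(0,\infty)$. Put $T(v)=\int_v^\infty s$. Given $\epsilon$, let $\tau>0$ be the unique solution of $\int s\tau/(s+\tau)=\epsilon$, and set

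$$q=\frac{s}{s+\tau},\qquad U=\int q=\frac\epsilon\tau,\qquad J=\int\log\Big(1+\frac s\tau\Big),\qquad h=\sup_{v>0}\frac{v\,q(v)}{U}.\tag{1}$$

Here $U$ is the effective dimension per unit volume. The number $h\le1$ is small when that dimension is spread over many scales of $v$.

## 4 Theory

We state the lower bound first, then compare it with random placement, and finally allow non-uniform inputs. The appendices contain the proofs.

### 4.1 A lower bound for every placement

**Theorem 1 (Necessary number of inducing points).** *Let $k$ be radial and let $\rho$ be uniform on $[0,L]^d$. For all $d\ge1$, $L>0$ and $\epsilon\in(0,1)$,*

$$p_{\rm opt}\ge L^dU/20.\tag{2}$$

*If $d\ge3$, then also*

$$p_{\rm opt}\ge(1-8h^{1/9})\,L^dU.\tag{3}$$

*For every radial kernel and every $d$, we have $h\le10\sqrt{\log(e/\epsilon)/d}$.*

The reason is that high frequencies act as noise on low frequencies through aliasing. With $u$ points per unit volume, any placement captures on average at most a fraction $u\,s(v)/T(v)$ of the variance at level $v$. No arrangement of the points cancels this noise. We prove this by stopping a Brownian motion on a sphere in frequency space.

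### 4.2 Comparison with random placement

**Theorem 2 (Sufficient number of random points).** *In the setting of Theorem 1, fix $d$, $k$ and $\epsilon$. Then*

$$\limsup_{L\to\infty}L^{-d}p_{\rm vol}\le U,\qquad\limsup_{L\to\infty}L^{-d}p_{\rm iid}\le J\le U\Big[1+2h+2h\log\Big(1+\frac1{2h\epsilon}\Big)\Big].$$

Letting $L$ grow is equivalent to shrinking the length scale on a fixed cube.

**Corollary 3 (Value of learning).** *Assume radial kernels and uniform inputs on $[0,L]^d$.*

*(a) For every $d$, $k$ and $\epsilon$, $\ \limsup_{L\to\infty}p_{\rm vol}/p_{\rm opt}\le20$.*

*(b) Let $k$ and $\epsilon$ depend on $d$ in any way with $\log(1/\epsilon)=o(d)$. Then*

$$\lim_{d\to\infty}\limsup_{L\to\infty}\frac{p_{\rm vol}}{p_{\rm opt}}=1.$$

*If $\log(1/\epsilon)=o(d^{1/3})$, the same holds for $p_{\rm iid}/p_{\rm opt}$.*

*(c) For every $d$, $k$ and $\epsilon$,*

$$\liminf_{L\to\infty}\frac{p_{\rm opt}}{p_{\rm eig}}\ge\frac1{800}\sqrt{\frac d{\log(e/\epsilon)}}.$$

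*For the RBF kernel and fixed $\epsilon$, the lower and upper limits in $L$ are both $(1+o(1))\,\epsilon\sqrt{d/2}/\varphi(z_\epsilon)$ as $d\to\infty$. Here $\varphi$ is the standard normal density and $z_\epsilon$ is its upper $\epsilon$-quantile.*

In this regime the gap between random points and the best subspace grows without bound, and learning recovers a vanishing part of it.

### 4.3 Dependence on smoothness and input density

The Matérn kernel has $s(\omega)\propto(\kappa^2+|\omega|^2)^{-\nu-d/2}$ with $\kappa,\nu>0$. Set

$$\alpha=\frac{2\nu}d,\qquad c_\alpha=\int_0^\infty\frac{dy}{1+y^{1+\alpha}},\qquad\Gamma_+=(\alpha c_\alpha^{1+\alpha})^{1/\alpha},$$

$$\Gamma_-=\max\Big\{1,\ \frac1{\alpha(1+\alpha)^{1/\alpha}},\ (1-8\alpha^{1/9})\,\Gamma_+\mathbf 1_{d\ge3}\Big\}.$$

**Theorem 4 (Matérn kernels).** *Fix a Matérn kernel and a bounded, Riemann integrable density $\rho$ of compact support in $\mathbb R^d$. Then*

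$$\frac14\Big(1+\frac d{2\nu}\Big)\le\Gamma_-\le\liminf_{\epsilon\to0}\frac{p_{\rm opt}}{p_{\rm eig}}\le\limsup_{\epsilon\to0}\frac{p_{\rm vol}}{p_{\rm eig}}\le\Gamma_+\le e\Big(1+\frac d{2\nu}\Big),$$

*and $\limsup_{\epsilon\to0}p_{\rm vol}/p_{\rm opt}\le\Gamma_+/\Gamma_-\le5$. If $\nu/d\to0$ with $d\ge3$, then $\Gamma_\pm\sim d/(2\nu)$. If $\nu/d\to\infty$, then $\Gamma_\pm\to1$.*

The factor $d/\nu$ also appears in the error itself when we consider the worst task. Define

$$W(Z)=\sup_{\|f\|_{\mathcal H_k}\le1}\|f-P_Zf\|_{L^2(\rho)}^2,\qquad W_p=\inf_{|Z|\le p}W(Z).$$

The best general subspace achieves $\lambda_{p+1}$.

**Theorem 5 (Worst-case projection error).** *For a Matérn kernel and uniform inputs on $[0,1]^d$,*

$$\liminf_{p\to\infty}W_p/\lambda_{p+1}\ge\max\{1,\,d/(8\nu)\}.$$

*If $\nu\le d$, then $\limsup_pW_p/\lambda_{p+1}\le Cd/\nu$ for a universal $C$.*

The upper bound in Theorem 5 follows directly from Dolbeault et al. (2023).

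## 5 Limitations and Conclusion

**Limitations.** Theorem 1 is non-asymptotic, but the comparisons take $L\to\infty$ or $\epsilon\to0$ before varying $d$. They do not address budgets polynomial in $d$, or inputs on a lower-dimensional manifold. The kernel and feature extractor are fixed. Our lower bounds concern the RKHS projection, and the $L^2$ distance to the induced space can be smaller, so they are not lower bounds on transfer risk. The constants are not optimized. We do not know whether $p_{\rm vol}/p_{\rm opt}\to1$ when $d$ and $\nu$ grow proportionally.

**Conclusion.** In the regimes studied, the effective dimension determines the optimal number of inducing points up to a universal factor. Learning their locations saves at most that factor. Larger savings in trace error require a different kernel, a different representation, or basis functions other than kernel sections.

## Reproducibility Statement

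Appendix A states the external results we use. Appendix B proves the aliasing inequality, and Appendix C proves Theorem 1. Appendix D proves Theorem 2 and Corollary 3. Appendix E proves Theorems 4 and 5. No claim relies on experiments.

## References

- Anonymous. Learned shared space for kernel-based meta-learning. ICLR submission, 2027.
- arXiv:2612.24419. Spectral and directional approximation in sparse variational Gaussian processes. 2026.
- A. Belhadji, R. Bardenet, P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.
- D. Burt, C. Rasmussen, M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.
- C. de Boor, R. DeVore, A. Ron. The structure of finitely generated shift-invariant spaces in $L_2(\mathbb R^d)$. *J. Funct. Anal.*, 1994.
- M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
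- M. Dolbeault, D. Krieg, M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 2023.
- V. Guruswami, A. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- D. Krieg, J. Vybíral. New lower bounds for the integration of periodic functions. arXiv:2302.02639, 2023.
- H. Künsch, E. Agrell, F. Hamprecht. Optimal lattices for sampling. *IEEE Trans. Inf. Theory*, 2005.
- H. Landau. On Szegő's eigenvalue distribution theorem and non-Hermitian kernels. *J. Analyse Math.*, 1975.
- C. Micchelli, G. Wahba. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, 1981.
- I. Schoenberg. Metric spaces and completely monotone functions. *Ann. Math.*, 1938.
- P. Sollich, A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 2002.
- M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.
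- G. Wasilkowski, H. Woźniakowski. The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.*, 2007.
- H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*, 1963.

## A Notation and preliminaries

Put $V=\int q^2$. Since $q(v)\le\min\{1,hU/v\}$,

$$V\le U,\qquad V\le2hU.\tag{4}$$

Multiplying $s$, $\tau$ and $\epsilon$ by one constant leaves $q,U,V,h$ and the budgets unchanged. We may therefore normalize $\tau=1$, allowing $\mu$ to be any finite measure. Then $\epsilon=U$, $s(1-q)=q$ and $s-q=sq$.

The *decay exponent* of a radial function $F$ is $-d\log F/d\log v$. For $\gamma_t$ at radius $r$ it equals $r^2/(td)$. If it is at least 2 on $[w,\infty)$, then $\int_w^\infty F\le wF(w)$.

Fix a smooth even function $\chi$, supported in the unit ball, with $\chi(0)=1$ and $\hat\chi\ge0$. Then $\hat\chi$ is a probability density.

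We use four published results.

**(F1) Szegő's theorem (Landau, 1975).** For uniform inputs on $[0,L]^d$, let $n_L(y)=L^{-d}\#\{j:L^d\lambda_j>y\}$. If $s\ge0$ is bounded and integrable, then $n_L(y)\to|\{s>y\}|$ for almost every $y>0$.

For unbounded $s$, truncation gives $\liminf n_L(y)\ge|\{s>y\}|$. Both functions integrate to $\int s$, so in either case the convergence holds in $L^1(dy)$. Consequently

$$L^{-d}\sum_j\frac{\lambda_j}{\lambda_j+\tau L^{-d}}\to U,\qquad L^{-d}p_{\rm eig}\to u_e,\quad\text{where }T(u_e)=\epsilon.\tag{5}$$

The second limit uses $\sum_{j>p}\lambda_j=\int(n_L-pL^{-d})_+$.

**(F2) Widom (1963).** A Matérn spectrum satisfies $s(v)\sim Bv^{-1-\alpha}$ for some $B>0$. Under the assumptions of Theorem 4, $\lambda_j\sim B\|\rho\|j^{-1-\alpha}$, where $\|\rho\|=(\int\rho^{1/(1+\alpha)})^{1+\alpha}$.

**(F3) Volume sampling (Belhadji et al., 2020; Anonymous, 2027, proof of Lemma 9).** With $p$ volume-sampled points, $\mathbb ER(Z)=(p+1)e_{p+1}/e_p$. Here $e_p$ is the $p$-th elementary symmetric function of the $\lambda_j$.

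**(F4) Dolbeault et al. (2023).** There is a universal integer $c$ such that $W_{cm}\le m^{-1}\sum_{j>m}\lambda_j$ for every separable RKHS of finite trace.

## B The aliasing inequality

Let $Z$ have $p$ points and put $u=p/L^d$. Reduce $Z$ modulo $L\mathbb Z^d$ and, if necessary, add points to obtain $p$ distinct residues $z_1,\dots,z_p$. For a Borel function $F\ge0$, define

$$H_F(\omega)=\inf_{a\in\mathbb C^p:\ \sum_m a_m=1}\ \sum_{j\in\mathbb Z^d}F(\omega+j/L)\Big|\sum_ma_me^{2\pi ij\cdot z_m/L}\Big|^2.$$

We take the infimum over vectors with rational coordinates. This makes $H_F$ Borel, and it changes nothing where $\sum_jF(\omega+j/L)<\infty$.

Three properties follow from the definition. First, $H_F\ge F$. Second, $F\mapsto H_F$ commutes with translations. Third, $H_{\int F_t\beta(dt)}\ge\int H_{F_t}\,\beta(dt)$ for every positive measure $\beta$.

Put $A=s/H_s$, so that $0\le A\le1$. The next lemma uses the standard fiber decomposition of shift-invariant spaces (de Boor et al., 1994).

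**Lemma 6.** *For every positive integrable $F$, $\int F/H_F=u$. For uniform inputs on $[0,L]^d$, $R(Z)\ge\int s(1-A)$.*

*Proof.* Let $D^*=[0,1/L)^d$. For almost every $\omega\in D^*$, the vectors

$$\phi_x=\big(F(\omega+j/L)^{1/2}e^{2\pi ij\cdot x/L}\big)_{j\in\mathbb Z^d}$$

lie in $\ell^2$. The vectors $\phi_{z_1},\dots,\phi_{z_p}$ are linearly independent because the residues are distinct. Let $\Pi_\omega$ be the projection onto their span. Its diagonal entries are

$$(\Pi_\omega)_{jj}=\max_{a\ne0}\frac{|(\sum_ma_m\phi_{z_m})_j|^2}{\|\sum_ma_m\phi_{z_m}\|^2}=\frac F{H_F}(\omega+j/L),$$

as one sees by replacing $a_m$ with $a_me^{-2\pi ij\cdot z_m/L}$. They sum to $p$. Integrating over $D^*$ proves the first claim.

Now take $F=s$. We have

$$g_Z(x)=\min_b\int s(\omega)\Big|e^{2\pi i\omega\cdot x}-\sum_{z\in Z}b_ze^{2\pi i\omega\cdot z}\Big|^2d\omega\ \ge\ \int_{D^*}\|(I-\Pi_\omega)\phi_x\|^2d\omega,$$

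because the right side optimizes separately on each fiber $\omega+L^{-1}\mathbb Z^d$. The average of $\phi_x\phi_x^*$ over the cube is diagonal, with entries $s(\omega+j/L)$. Averaging in $x$ gives the second claim. □

Let $\sigma_r$ be the uniform probability measure on the sphere of radius $r$. Write $\bar A(v)=\int A\,d\sigma_r$, where $v$ is the enclosed volume. We discard the countably many spheres that meet $L^{-1}\mathbb Z^d$. Lemma 6 gives

$$0\le\bar A\le1,\qquad\int\bar A=u,\qquad R(Z)\ge\int s(1-\bar A)\ge T(u).\tag{6}$$

**Lemma 7 (Aliasing inequality).** *Let $F_t=\sigma_r*\gamma_t$. Suppose that $\beta$ is a measure on $(0,\infty)$ of mass $|\beta|\in(0,\infty)$, and that $G=\int F_t\,\beta(dt)$ satisfies $G\le s$ away from the origin. Then*

$$\bar A(v)\le\frac{s(v)}{s(v)-G(v)+|\beta|/u}.$$

*Proof.* Since $F_{2t}=F_t*\gamma_t$, the second and third properties give $H_{F_{2t}}\ge H_{F_t}*\gamma_t$. By Jensen's inequality, the symmetry of $\gamma_t$ and Lemma 6,

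$$\int\frac{d\sigma_r}{H_{F_{2t}}}\le\int\Big(\frac1{H_{F_t}}*\gamma_t\Big)d\sigma_r=\int\frac{F_t}{H_{F_t}}=u\qquad\text{for all }t>0.$$

The third property and Jensen's inequality also give $1/H_G\le|\beta|^{-2}\int H_{F_t}^{-1}\beta(dt)$. Hence $\int H_G^{-1}d\sigma_r\le u/|\beta|$.

Finally, $H_s\ge H_{s-G}+H_G\ge s-G+H_G$. Thus $A\le sy/(1+(s-G)y)$ with $y=1/H_G$. On the sphere, $s$ and $G$ are constant and this expression is increasing and concave in $y$. Jensen's inequality completes the proof. □

**Construction of $\beta$.** Let $\mu'\le\mu$ and $s'=\int\gamma_t\,\mu'(dt)$. Run a standard Brownian motion from the origin, and let $\theta$ be its hitting time of the sphere of radius $r$. By orthogonal invariance, the hitting position has law $\sigma_r$ and is independent of $\theta$. Define

$$\beta(E)=\int\mathbb P(t-\theta\in E)\,\mu'(dt),\qquad E\subset(0,\infty).$$

By the strong Markov property, the position at time $t$, restricted to the event $\theta<t$, has density $\mathbb E[F_{t-\theta};\theta<t]$. On the complementary event the position lies in the closed ball. Therefore

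$$G\le s',\qquad G=s'\ \text{a.e. outside the ball},\qquad|\beta|\ge\int_v^\infty s'.\tag{7}$$

The first inequality holds at every nonzero point, since $G$ is lower semicontinuous and $s'$ is continuous there.

**Lemma 8.** *(a) $\bar A(v)\le u\,s(v)/T(v)$.*

*In each of the following two cases, $\bar A(v)\le s(v)/(s(v)+n)$ provided that $n>0$.*

*(b) $v\le w$ and $n=T(w)/u-\max\{w/u,(w/v)^2\}\,s(w)$.*

*(c) $d\ge3$, $\tau=1$, $0<\eta<1$, $v\sqrt c\ge5V/\eta^2$, $w\ge e^{2c}v$, and $n=(T(w)-ws(w))/u-\eta$.*

*Proof.* (a) Apply Lemma 7 and (7) with $\mu'=\mu$.

(b) Let $r_w$ be the radius of the ball of volume $w$, and let $\mu'$ be the restriction of $\mu$ to $t\ge r_w^2/(2d)$. Its components have decay exponent at most 2 on $(0,w]$, so $G(v)\le s'(v)\le(w/v)^2s'(w)$. The other components have exponent at least 2 on $[w,\infty)$, so

$$|\beta|\ge\int_w^\infty s'\ge T(w)-w\,(s-s')(w).$$

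Hence $|\beta|/u-G(v)\ge n$, and Lemma 7 applies.

(c) Construct $\beta$ from all of $\mu$. Let $\beta'$ be its restriction to $t>t_0:=cr^2/d^2$, and put $G'=\int F_t\,\beta'(dt)$. At a radius $r'\ge r$,

$$F_t(r')=(2\pi t)^{-d/2}e^{-(r'-r)^2/2t}M(rr'/t),\qquad M(y)\propto\int_0^2e^{-yx}\big(x(2-x)\big)^{(d-3)/2}dx.$$

The function $M$ is decreasing. Substituting $x\mapsto x/y$ shows that $y^{(d-1)/2}M(y)$ is nondecreasing when $d\ge3$.

We first bound the mass. For $t\le t_0$ and $r'\ge r_w\ge r(1+2c/d)$, the decay exponent of $F_t$ is at least $r'(r'-r)/(dt_0)\ge2$. Together with (7), this gives $T(w)\le|\beta'|+ws(w)$.

We next bound $G'(v)$. The monotonicity of $y^{(d-1)/2}M(y)$ gives, at every radius $r'\ge r$,

$$s\ge G'\ge G'(v)\,(r/r')^{(d-1)/2}e^{-(r'-r)^2/(2t_0)}.$$

Use $q\ge\frac12\min\{1,s\}$ and integrate $q^2$ over $r'\ge r$ in polar coordinates:

$$V\ge\tfrac14\min\{1,G'(v)\}^2\cdot\frac{d\cdot v}r\cdot\frac{\sqrt{\pi t_0}}2\ge\tfrac15\min\{1,G'(v)\}^2\,v\sqrt c.$$

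Thus $G'(v)\le\eta$, and Lemma 7 applies to $\beta'$. □

## C Proof of the lower bound

For (2) and (3), normalize $\tau=1$ and suppose that $R(Z)\le\epsilon$. Since $\epsilon=\int s(1-q)$, (6) implies

$$\int s(\bar A-q)\ge0.\tag{8}$$

### C.1 Proof of (2)

Suppose that $U\ge20u$, and let $w=|\{s>2\}|$. From $T(u)\le U$ we get $\int_u^\infty sq\le\int_0^uq\le u$. Since $sq\ge4/3$ on $(0,w)$, it follows that $w\le7u/4$. Hence

$$T(w)\ge\int_w^\infty q\ge U-w\ge18u.$$

Choose $v_1$ with $\int_w^{v_1}q=u$, so that $T(v_1)\ge17u$. Almost everywhere on $(0,v_1)$ we have $\bar A\le Q$, where

$$Q=\begin{cases}1&\text{on }(0,w/2),\\ s/(s+10)&\text{on }(w/2,w),\\ q&\text{on }(w,v_1).\end{cases}$$

The middle case is Lemma 8(b), with $n\ge18-4\cdot2$. The last case is Lemma 8(a), because $s/17\le q$ when $s\le2$. If $w=0$, only the last case occurs.

Since $s$ is decreasing and $\int_0^{v_1}Q\ge u$,

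$$\int s\bar A\le\int_0^{v_1}(s-s(v_1))\bar A+s(v_1)u\le\int_0^{v_1}sQ.$$

On $(0,w/2)$ we have $s(Q-q)=q\le1$. On $(w/2,w)$ we have $s\ge2$, so

$$s(Q-q)=-\frac{9s^2}{(s+1)(s+10)}\le-1.$$

Therefore $\int s\bar A\le\int_0^{v_1}sq<\int sq$, contradicting (8). □

### C.2 Proof of (3)

Put $\eta=(54h)^{1/9}$. Then $5\eta\le8h^{1/9}$, so we may assume $\eta<1/5$. Suppose that $u\le(1-5\eta)U$.

Define $w$ by $\int_0^wq=\eta U$. Cauchy–Schwarz gives $w\ge\eta^2U^2/V\ge\eta^2V$. Hence

$$q(w)U\le hU^2/w\le hV/\eta^2\le\eta^2V/2.$$

In particular $q(w)\le1/2$, so $s(w)\le2q(w)$. We obtain

$$s(w)U\le\eta^2V,\qquad ws(w)\le2hU\le\eta U,\qquad T(w)\ge(1-\eta)U.\tag{9}$$

We claim that $\bar A\le s/(s+1+2\eta)$ on $(\eta^2V,w)$.

If $s(v)\le\eta$, this follows from Lemma 8(a), since $T(v)/u\ge(1-\eta)/(1-5\eta)\ge1+3\eta$.

If $s(v)>\eta$, then $q\ge\eta/2$ on $(0,v)$, so $v\le4V/\eta^2$. Take $c=25\eta^{-8}$, which ensures $v\sqrt c\ge5V/\eta^2$. By (4) and the definition of $h$,

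$$\int_0^{e^{2c}v}q\le\sqrt{vV}+2chU\le(4\eta^{-1}+50\eta^{-8})hU\le\eta U.$$

Thus $w\ge e^{2c}v$. By (9), Lemma 8(c) applies with $n\ge(1-2\eta)/(1-5\eta)-\eta\ge1+2\eta$. This proves the claim.

On $(\eta^2V,w)$, the claim gives $s(\bar A-q)\le-\eta q^2$. The integral of $q^2$ over this interval is at least $V-\eta^2V-q(w)U\ge(1-2\eta^2)V$. On $(0,\eta^2V)$ we have $s(\bar A-q)\le1$. Also $\int_w^\infty s\bar A\le s(w)u\le\eta^2V$. Summing the three contributions,

$$\int s(\bar A-q)\le2\eta^2V-\eta(1-2\eta^2)V<0,$$

which contradicts (8). □

### C.3 The bound on $h$

Return to the normalization $\int s=1$. Put $a=\sqrt{8\log(e/\epsilon)/d}$. Since $h\le1$, we may assume $a\le1$.

Fix $v$, with radius $r$. Split $s=s'+s''$, where $s'$ contains the components with $z:=r^2/(td)\le1+a$. For the other components, Stirling's inequality and $a-\log(1+a)\ge a^2/4$ give

$$v\gamma_t(v)=\frac{(zd/2)^{d/2}e^{-zd/2}}{\Gamma(d/2+1)}\le\frac{e^{-d(z-1-\log z)/2}}{\sqrt{\pi d}}\le\frac\epsilon{e\sqrt{\pi d}}.\tag{10}$$

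On $[v,e^{1/a}v]$, the components of $s'$ have decay exponent at most $(1+a)e^{2/(ad)}\le(1+a)e^{a/4}\le1+3a$. Write $q'=s'(v)/(s'(v)+\tau)$. Concavity of $x/(x+\tau)$ gives $q(yv)\ge q'y^{-1-3a}$ for $1\le y\le e^{1/a}$. Hence $U\ge vq'(1-e^{-3})/(3a)$.

Since $q(v)\le q'+s''(v)/\tau$ and $\tau U=\epsilon$,

$$\frac{vq(v)}U\le\frac{3a}{1-e^{-3}}+\frac1{e\sqrt{\pi d}}\le10\sqrt{\frac{\log(e/\epsilon)}d}.\qquad□$$

## D Random placement and the value of learning

### D.1 Volume sampling

Let $a_p=(p+1)e_{p+1}/e_p$, as in (F3). Newton's inequalities show that $a_p$ is nonincreasing.

For $\lambda>0$, let $N$ be a sum of independent Bernoulli variables with means $\lambda_j/(\lambda_j+\lambda)$, and put $m=\mathbb EN$. Then $\mathbb P(N=p)\propto e_p\lambda^{-p}$, which gives $\mathbb Ea_N=\lambda m$. Thus $a_p\,\mathbb P(N\le p)\le\lambda m$. Since $\operatorname{Var}N\le m$, Chebyshev's inequality yields

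$$a_p\le\frac{\lambda m}{1-m^{-1/3}}\qquad\text{for }m>1\text{ and }p\ge m+m^{2/3}.\tag{11}$$

Take $\lambda=\tau'L^{-d}$ with $\tau'<\tau$. By (5), the right side tends to a value below $\epsilon$. Letting $\tau'\uparrow\tau$ proves the first bound of Theorem 2.

### D.2 Independent points

Let $f$ be a centered stationary Gaussian field with covariance $k$. Then $g_Z(x)$ is the least mean squared error of a linear predictor of $f(x)$ from $f|_Z$.

Start with the residual $f_0=f$. At stage $i$, draw an independent Poisson process $Z_i$ of intensity $\delta_i$ on $\mathbb R^d$ and set

$$f_{i+1}(x)=f_i(x)-\delta_i^{-1}\sum_{z\in Z_i}\psi_i(x-z)f_i(z),$$

where $\psi_i$ is real, even, continuous and compactly supported. Each $f(x)-f_i(x)$ is a linear combination of values of $f$ at sampled points within a fixed distance of $x$. Its coefficients depend only on the points.

Each $f_i$ is stationary. Given $f_i$, Campbell's formula shows that the correction has mean $\psi_i*f_i$ and covariance $\delta_i^{-1}\int\psi_i(x-z)\psi_i(y-z)f_i(z)^2dz$. The spectral densities therefore satisfy

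$$s_{i+1}=(1-\hat\psi_i)^2s_i+\hat\psi_i^2\,\epsilon_i/\delta_i,\qquad\epsilon_i=\textstyle\int s_i.\tag{12}$$

First evaluate this recursion with the ideal filters $\hat\psi_i=s_i/(s_i+\epsilon_i/\delta_i)$. It becomes $1/s_{i+1}=1/s_i+\delta_i/\epsilon_i$. Choose $\tau'<\tau$ and a partition $0=y_0<\dots<y_m=1/\tau'$, and set $\delta_i=\epsilon_i(y_{i+1}-y_i)$. Then $s_i=s/(1+y_is)$, so $\epsilon_m<\epsilon$. The total intensity is a Riemann sum for

$$\int_0^{1/\tau'}\!\!\int\frac s{1+ys}\,d\omega\,dy=\int\log(1+s/\tau').$$

It can therefore be made smaller than $J+\eta$, for any $\eta>0$.

The ideal filters are integrable and take values in $[0,1]$. Convolve each with $b^d\hat\chi(b\,\cdot)$. The resulting $\psi_i$ are admissible, and their transforms stay in $[0,1]$ and converge in $L^2$ as $b\to\infty$. By induction in (12), the spectra converge in $L^1$. So $\epsilon_m<\epsilon$ still holds for large $b$.

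Now keep only the points in $[0,L]^d$. This changes the predictor only in a boundary layer of vanishing relative volume, where $g_Z\le1$. With probability tending to one there are at most $(J+2\eta)L^d$ points. Given their number, they are independent and uniform. Adding points cannot increase $R$, so $\limsup_LL^{-d}p_{\rm iid}\le J$.

It remains to bound $J$. Where $q\le1/2$, we have $\log(1+s/\tau)=-\log(1-q)\le q+q^2$. The remaining set has volume $w\le2hU$. By Jensen's inequality it contributes at most

$$w\log\Big(1+\frac1{\tau w}\Big)\le2hU\log\Big(1+\frac1{2h\epsilon}\Big).$$

Together with (4), this proves Theorem 2. □

### D.3 Proof of Corollary 3

Parts (a) and (b) follow from Theorems 1 and 2. The two growth conditions give $h\to0$ and $h\log(1/\epsilon)\to0$, respectively.

For (c), normalize $\tau=1$. The equation $T(u_e)=U$ becomes

$$\int_{u_e}^\infty sq=\int_0^{u_e}q.\tag{13}$$

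If $u_e>2hU$, then $s\le2q$ beyond $u_e$, and (13) gives

$$u_eq(u_e)\le2\int_0^\infty\min\{q(u_e),hU/v\}^2dv=4hUq(u_e).$$

So $u_e\le4hU$ in all cases. By (2) and (5), $\liminf_Lp_{\rm opt}/p_{\rm eig}\ge1/(80h)$, and the bound on $h$ gives the claim.

For the RBF kernel, return to $s=\gamma_t$. By the central limit theorem for $\chi_d^2$, the decay exponent at $u_e$ is $z=1+(z_\epsilon+o(1))\sqrt{2/d}$. The identity in (10) and Stirling's formula give $u_es(u_e)\sim\sqrt{2/d}\,\varphi(z_\epsilon)$.

The ratio $\zeta(y)=s(yu_e)/s(u_e)$ tends to $1/y$, and for large $d$ it is at most $y^{-3/4}$ on $y\ge1$. With $b=s(u_e)/\tau$, equation (13) reads

$$\int_1^\infty\frac{b\zeta^2}{1+b\zeta}\,dy=\int_0^1\frac\zeta{1+b\zeta}\,dy.$$

The left side increases in $b$ and the right side decreases. For fixed $b$, they converge to $\log(1+b)$ and $\log(1+1/b)$. Hence the solution satisfies $b\to1$, and $U/u_e\sim\epsilon/(u_es(u_e))$. Now apply (3), (5) and Theorem 2. □

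## E Proofs for Matérn kernels

Write $s_\kappa=C_0(\kappa^2+|\omega|^2)^{-\nu-d/2}$, keeping $C_0$ fixed as $\kappa$ varies. This is a Gaussian mixture with mixing density proportional to $t^{-\nu-1}e^{-\kappa^2/(2t)}$. We have $s_\kappa(v)\le Bv^{-1-\alpha}$, with asymptotic equality as $v\to\infty$, and $B$ does not depend on $\kappa$. Let $g_Z^\kappa$ be the corresponding error function. It is nonincreasing in $\kappa$.

### E.1 Proof of Theorem 4

**One cube.** For a fixed $\kappa$ and a fixed cube $C$, we show that as $m\to\infty$,

$$\inf_{|Z|\le m}\int_Cg_Z^\kappa\ge(1-o(1))\,\frac B\alpha\,\Gamma_-^\alpha\,|C|^{1+\alpha}m^{-\alpha}.\tag{14}$$

Put $u=m/|C|$. The first term in $\Gamma_-$ comes from (6), since $T(u)\sim Bu^{-\alpha}/\alpha$. For the second, Lemma 8(a) and Fatou's lemma in the variable $v/u$ bound the mean error below by

$$\int s\Big(1-\frac{us}T\Big)_+\ge(1-o(1))B\int_{\alpha u}^\infty v^{-1-\alpha}\Big(1-\frac{\alpha u}v\Big)dv=(1-o(1))\frac{B(\alpha u)^{-\alpha}}{\alpha(1+\alpha)}.$$

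For the third, put $v_\tau=(B/\tau)^{1/(1+\alpha)}$. As $\tau\to0$, dominated convergence gives $U\sim c_\alpha v_\tau$, and hence $\epsilon\sim(B/\alpha)\Gamma_+^\alpha U^{-\alpha}$. Also $vq(v)\le v_\tau$, so $\limsup h\le1/c_\alpha\le\alpha$, by (15) below. Now apply (3).

**Localization.** Recall that $g_Z^\kappa(x)$ is the supremum of $f(x)^2$ over functions that vanish on $Z$ and satisfy $\|f\|^2=\int|\hat f|^2/s_\kappa\le1$.

Suppose that $f$ vanishes at the points of $Z$ within distance $b/\kappa$ of $x$. Then $\tilde f=f\cdot\chi(\kappa(\cdot-x)/b)$ vanishes on all of $Z$, and $\tilde f(x)=f(x)$. Apply Jensen's inequality to its Fourier transform, and use $s_\kappa(\omega)/s_\kappa(\omega+\xi)\le(1+|\xi|/\kappa)^{d+2\nu}$. This gives

$$\|\tilde f\|^2\le\|f\|^2\int(1+|\xi|/b)^{d+2\nu}\hat\chi(\xi)\,d\xi\le(1+\eta)\|f\|^2$$

for $b$ large, independently of $\kappa$. So deleting points farther than $b/\kappa$ from $x$ increases $g_Z^\kappa(x)$ by at most a factor $1+\eta$.

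**Allocation.** We finish with the Hölder argument familiar from quantization theory. By Riemann integrability, there are finitely many disjoint closed cubes $C_i$, with $\rho\ge\rho_i$ on $C_i$, such that

$$\Big(\sum_i|C_i|\rho_i^{1/(1+\alpha)}\Big)^{1+\alpha}\ge(1-\eta)\|\rho\|.$$

Increase $\kappa$ until their $b/\kappa$-neighborhoods are disjoint, which only lowers the error. Let $m_i$ be $\lceil\sqrt p\rceil$ plus the number of points of $Z$ in the $i$-th neighborhood. Then $m_i\to\infty$ and $\sum m_i\le p+o(p)$. Localization, (14) and Hölder's inequality give, uniformly over $|Z|\le p$,

$$R(Z)\ge\frac{1-o(1)}{1+\eta}\,\frac B\alpha\Gamma_-^\alpha\sum_i\rho_i|C_i|^{1+\alpha}m_i^{-\alpha}\ge\frac{1-\eta-o(1)}{1+\eta}\,\Gamma_-^\alpha\,\frac{B\|\rho\|}\alpha\,p^{-\alpha}.$$

By (F2), $\sum_{j>p}\lambda_j\sim B\|\rho\|p^{-\alpha}/\alpha$. Letting $\eta\to0$ proves the lower bound on $p_{\rm opt}/p_{\rm eig}$.

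**Upper bound.** By (F2), the mean in (11) satisfies $m\sim c_\alpha(B\|\rho\|/\lambda)^{1/(1+\alpha)}$. Hence $a_p\le(1+o(1))B\|\rho\|c_\alpha^{1+\alpha}p^{-\alpha}$, which gives $\limsup p_{\rm vol}/p_{\rm eig}\le\Gamma_+$.

**Constants.** With $\vartheta=\pi\alpha/(1+\alpha)$, Euler's integral gives

$$\alpha c_\alpha=\frac\vartheta{\sin\vartheta}\ge1,\qquad\alpha\Gamma_+=\Big(\frac\vartheta{\sin\vartheta}\Big)^{\pi/\vartheta}.\tag{15}$$

The power series of $\log(\vartheta/\sin\vartheta)$ has nonnegative coefficients and starts at $\vartheta^2$. So $\alpha\Gamma_+$ increases in $\alpha$ and tends to 1 as $\alpha\to0$.

Also $c_\alpha\le1+1/\alpha$, so

$$\Gamma_+\le(1+1/\alpha)(1+\alpha)^{1/\alpha}\le e(1+1/\alpha),\qquad\Gamma_-\ge\max\{1,1/(e\alpha)\}\ge(1+1/\alpha)/4.$$

These facts give the outer bounds and both limits. For the ratio there are three cases.

- If $\alpha\le1/2$, then $\Gamma_+/\Gamma_-\le e\,(2\pi/\sqrt{27})^3<5$.
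- If $1/2\le\alpha\le1$, then $\Gamma_+\le2(\pi/2)^2<5$.
- If $\alpha\ge1$, then $\Gamma_+\le4$. □

### E.2 Proof of Theorem 5

The bound $W_p\ge\lambda_{p+1}$ is the min–max principle. By (F2) and (F4), $\limsup W_p/\lambda_{p+1}\le c^{1+\alpha}/\alpha$, which is at most $c^3d/(2\nu)$ when $\nu\le d$. It remains to prove the lower bound $1/(4\alpha)$ for $\alpha\le1/2$.

Use Appendix B with $L=1$. For compactly supported $\psi\in L^2$, put $\check\psi(\omega)=\int\psi(x)e^{2\pi i\omega\cdot x}dx$ and

$$\mathcal E(\psi)=\int_{D^*}\big\|(I-\Pi_\omega)\big((\sqrt s\,\check\psi)(\omega+j)\big)_j\big\|^2d\omega.$$

If $\psi$ is supported in the unit cube, the fiberwise relaxation of Lemma 6 and duality give

$$\mathcal E(\psi)\le\Big\|(I-P_Z)\int\psi(x)k(x,\cdot)\,dx\Big\|_{\mathcal H_k}^2\le W(Z)\|\psi\|_2^2.$$

The nonnegative quadratic form $\mathcal E$ is invariant under integer translations. So if the support of $\psi$ meets $m$ unit cells, then $\mathcal E(\psi)\le mW(Z)\|\psi\|_2^2$.

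Let $\psi$ have norm one and support in a cube of side $\eta<1$. Translate it by a uniform element of $[0,1]^d$. The translate meets at most $(1+\eta)^d$ cells on average, and averaging removes the off-diagonal terms in $\mathcal E$. Therefore

$$(1+\eta)^dW(Z)\ge\int s(1-A)|\check\psi|^2.$$

Apply this to $\psi(x)=\psi_0(x)e^{-2\pi i\xi\cdot x}$ with $\psi_0$ fixed. Average over $\xi$ uniform on the shell $E_p=\{2\alpha p\le v\le(2+\eta)\alpha p\}$. The radial width of $E_p$ tends to infinity. Hence the average of $|\check\psi|^2$ is at least $(1-o(1))/|E_p|$ on a subshell of volume $(1-o(1))|E_p|$. On that subshell, Lemma 8(a) gives $\bar A\le\frac12+o(1)$. Uniformly in $Z$, we obtain

$$(1+\eta)^dW(Z)\ge\big(\tfrac12-o(1)\big)B\big((2+\eta)\alpha p\big)^{-1-\alpha}.$$

Divide by $\lambda_{p+1}\sim Bp^{-1-\alpha}$ and let $\eta\to0$. The lower limit is at least $\frac12(2\alpha)^{-1-\alpha}\ge1/(4\alpha)=d/(8\nu)$. □
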